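# Proportional Representation with Spatial Preferences from a Constant Number of Queries per Voter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each voter approves an axis-aligned box in a $d$-dimensional issue space, and answers at most $L$ yes/no questions, each comparing one endpoint of her box with one candidate. We ask how proportional a committee of size $k$ can be when $L$ is a constant. The dimension $d\ge2$ is fixed, the electorate is large and drawn i.i.d. from an arbitrary unknown distribution, and a small failure probability is allowed. For all sufficiently large $k$, we show that JR and PJR+ take exactly $2d-1$ queries per voter, while EJR+ takes exactly $2d$. With fewer queries, the best approximation factor for JR and PJR+ is $\Theta(k^{1-L/d})$ when $1\le L<d$, and $\Theta((\log k)^{2d-1-L})$ when $d\le L\le 2d-2$. The first bound is also tight for EJR+. For $d\le L\le 2d-1$ we determine the factor for EJR+ up to $O(\log k)$, and prove that it is unbounded even at $L=2d-1$. The electorate our protocols need grows only polylogarithmically with the number of candidates.

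## 1 Introduction

A large survey can recruit many respondents, but it can ask each of them very little. Its designer may then spread the questions over the population and combine the answers. This loses information: the survey learns how opinions on a few issues are correlated, but never sees a complete ballot.

Springham, Elkind, de Keijzer and Polukarov [16] study elicitation in a spatial model of multiwinner voting. Candidates are points of $[0,1]^d$. Each voter has a tolerance interval on each issue, and approves the candidates inside the resulting box. A *Planar* query compares one of her $2d$ endpoints with one candidate. Their algorithm always returns an EJR+ committee, and in a large electorate it uses $O(d\log dk)$ queries per voter in expectation.

They also observe that for $d=1$ a good committee can be read off the distribution of left endpoints, a statistic that can be estimated with one query per respondent. They describe this as special to one dimension. We ask what replaces it in general: *how much proportionality can be obtained from $L$ queries per voter, for each constant $L$?*

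**Our results and techniques.** We fix $d\ge 2$, let the electorate be large, and allow a small probability of failure. A committee satisfies an axiom up to a factor $\alpha$ if the axiom holds after all group-size thresholds are multiplied by $\alpha$. Table 1 gives the best factor for every $L$.

| Queries per voter | JR and PJR+ | EJR+ |
|---|---|---|
| $1\le L<d$ | $\Theta(k^{1-L/d})$ | $\Theta(k^{1-L/d})$ |
| $d\le L\le 2d-2$ | $\Theta((\log k)^{2d-1-L})$ | $\Omega((\log k)^{2d-1-L})$ and $O((\log k)^{2d-L})$ |
| $L=2d-1$ | exact | $\Omega(\log\log\log k)$ and $O(\log k)$ |
| $L=2d$ | exact | exact |

*Table 1. Optimal approximation factors for fixed $d\ge2$ as $k\to\infty$ (Theorem 20). Hidden constants depend only on $d$.*

- **A polling framework (Section 3).** We reduce elicitation to choosing a committee from the joint distributions of $L$ endpoints at a time. The reduction gives exact EJR+ at $L=2d$.
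- **Selection modules (Section 4).** For $L<d$ we allot seats to products of quantile cells, and count these with the Loomis–Whitney inequality. For $d\le L\le 2d-1$ we sweep along one issue, which makes one endpoint unnecessary for PJR+.
- **Matching lower bounds (Section 5).** We hide a cohesive group without changing any joint distribution of $L$ endpoints. The bounds hold against adaptive protocols with arbitrarily many voters.
- **A separation of EJR+ from PJR+ (Section 6).** With $2d-1$ queries, PJR+ is attainable exactly, but no constant approximation of EJR+ is.

**Related work.** JR and EJR were introduced by Aziz et al. [1], and PJR+ and EJR+ by Brill and Peters [3]. The closest work is [16], which extends the one-dimensional study [15]. Neither proves a lower bound on the number of queries. For unknown distributions, [16] limits every voter to $O(d\log dk)$ queries with high probability, using $\mathrm{poly}(d,k)\,m\log m$ voters, where $m$ is the number of candidates. We limit every voter to $2d$ queries, using a number of voters polylogarithmic in $m$. In exchange, our electorate is exponential in $d$, and our committee can fail with small probability, whereas theirs is always correct.

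For unrestricted ballots, Halpern et al. [9] and Brill and Peters [3] find proportional committees by showing each sampled voter a subset of the candidates whose size grows with $k$. Kehne [11] bounds the number of complete ballots that must be sampled. Halpern, Hossain and Tucker-Foltz [8] use indistinguishable profiles to limit what small queries reveal about ranked-ballot rules, and our lower bounds follow that general strategy. Ge et al. [7] use few queries per voter to learn moments of a distribution of linear utilities.

Several of our tools are borrowed. The sweep applies the online rules of Do et al. [6] to artificial voters. The cells are the dyadic decomposition used in range searching [2]. The identity behind our hiding lemma is the anchored decomposition [12]. Summing over box shapes of equal volume goes back to Roth [14]. Section 6 is in the spirit of known constructions of planar point sets with many sparse rectangles [4].

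**Outline.** Section 2 gives definitions. Sections 3 and 4 prove the upper bounds, and Sections 5 and 6 the lower bounds. Section 7 combines them, and Section 8 lists open questions.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and logarithms have base 2. Asymptotic notation hides constants that depend only on $d$. Inequalities between finitely supported measures are pointwise, and $\|\mu\|$ is the total mass of $\mu$.

**Definition 1 (ARRV model and Planar queries [16]).** There is a set $C\subset[0,1]^d$ of $m\ge2$ candidates. Each of $n$ voters independently draws a box $R=\prod_i[a_i,b_i]\subseteq[0,1]^d$ from a distribution $\mathcal D$, and approves $R\cap C$. The endpoint $a_i$ *admits* a candidate $c$ if $a_i\le c_i$, and $b_i$ admits $c$ if $b_i\ge c_i$. A *Planar query* asks a voter whether a specified endpoint admits a specified candidate.

A *committee* is a set $W\subseteq C$ with $|W|\le k$. Adding members preserves all the axioms below.

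**Definition 2 (Complaints and axioms).** Fix a committee $W$. For $c\in C\setminus W$, consider the sets of boxes
$$N_{c,\ell}=\{R: c\in R,\ |R\cap W|<\ell\},\qquad M_{c,T}=\{R:c\in R,\ R\cap W\subseteq T\}.$$

- The *EJR+ complaints* are the sets $N_{c,\ell}$ with $\ell\in[k]$. They have *level* $\ell$.
- The *PJR+ complaints* are the sets $M_{c,T}$ with $T\subseteq W$ and $|T|<k$. They have level $|T|+1$.
- The *JR complaints* are the sets $N_{c,1}$. They have level 1.

For $\mathsf X\in\{\text{JR},\text{PJR+},\text{EJR+}\}$, the committee satisfies *$\alpha$-$\mathsf X$* if every $\mathsf X$ complaint of level $\ell$ contains the boxes of fewer than $\alpha\ell n/k$ voters.

At $\alpha=1$ these are the usual axioms. Since $M_{c,T}\subseteq N_{c,|T|+1}$ and $M_{c,\varnothing}=N_{c,1}$, $\alpha$-EJR+ implies $\alpha$-PJR+, which implies $\alpha$-JR.

**Fact 3 (Hoeffding [10]).** The average of $t$ i.i.d. Bernoulli variables differs from its mean by more than $\eta$ with probability at most $2e^{-2t\eta^2}$.

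**Fact 4 (Loomis–Whitney [13, 5]).** Let $A$ be a finite subset of a product of $p$ sets, and let $s\in[p]$. If every projection of $A$ onto $s$ coordinates has at most $P$ elements, then $|A|\le P^{p/s}$.

**Fact 5 (PGJCR [16, Section 4.1 and its proof]).** For every distribution $\mathcal D$ over approval ballots, there is a committee with $\mathcal D(N_{c,\ell})\le \ell/(k+1)$ for all $c\notin W$ and $\ell\in[k]$.

## 3 The Model and the Polling Framework

**Definition 6 (Protocols).** An *$L$-query protocol* knows $C$, $k$ and $n$, but not $\mathcal D$. It asks each voter at most $L$ Planar queries and outputs a committee. It may be randomised and adaptive, and may return to earlier voters.

Given $d$ and $k$, we call $\alpha$-$\mathsf X$ *attainable with $L$ queries* if, for every $C$, some $L$-query protocol satisfies it under every $\mathcal D$ with probability tending to 1 as $n\to\infty$. We write $\alpha_{\mathsf X}(L)$ for the infimum of the attainable $\alpha\ge1$.

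Let $E$ be the set of the $2d$ endpoint names, and identify a box with its vector in $\mathbb R^E$. In this section and the next we allow every such vector; it is an empty box if some $a_i>b_i$. For $S\subseteq E$, let $\mu^S$ be the marginal of a measure $\mu$ on the endpoints in $S$. We write $\mu\preceq_L\mathcal D$ if $\mu^S\le\mathcal D^S$ whenever $|S|\le L$.

**Definition 7 (Safety).** Fix $L$ and $\mathsf X$, and let $\mathcal D$ be finitely supported. A committee is *$\alpha$-safe* for $\mathcal D$ if $\mu(N)\le\alpha\ell/k$ for every finitely supported nonnegative measure $\mu\preceq_L\mathcal D$ and every $\mathsf X$ complaint $N$ of level $\ell$.

In words, a safe committee answers every group whose existence is compatible with the marginals on $L$ endpoints.

**Theorem 8 (Polling).** Let $L\in[2d]$, $\alpha\ge\frac12$ and $0<\delta\le\frac12$. Suppose every finitely supported distribution has an $\alpha$-safe committee. Then an $L$-query protocol satisfies $(1+\frac1{4k})\alpha$-$\mathsf X$ with probability at least $1-\delta$, for every $\mathcal D$, provided that
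$$n\ \ge\ (2dk)^{O(d)}\,\log m\cdot\log\big(\delta^{-1}\log m\big).$$

*Proof.* Put $\eta=1/(100dk^2)$. Each probability below is estimated from a fresh pool of voters. We first assume that all estimates have the stated accuracy.

*Step 1: round the endpoints.* For $e\in E$, order the candidates as $c^1,\dots,c^m$ so that $e$ always admits a prefix. Let $\pi(j)$ be the probability that $e$ admits $c^j$, with $\pi(0)=1$ and $\pi(m+1)=0$. One query per voter suffices to estimate $\pi(j)$ within $\eta$. For each $r\in[1/\eta]$, a binary search comparing these estimates with $r\eta$ finds an index $j_r$ with
$$\pi(j_r)\ge(r-1)\eta,\qquad \pi(j_r+1)<(r+1)\eta.$$
Let $P_e=\{c^{j_r}:j_r\ge1\}$. Round $e$ to the coordinate of the last member of $P_e$ that it admits. If there is none, round it to a fixed value that admits no candidate. This turns $R$ into a box $\check R$ with $\check R\cap C\subseteq R$.

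The probability that $e$ admits $c^j$ but its rounding does not is at most $3\eta$. This is immediate if $\pi(j)<2\eta$. Otherwise, $r=\lfloor\pi(j)/\eta\rfloor-1$ gives $j_r\ge j$ and $\pi(j_r)>\pi(j)-3\eta$. Hence
$$\Pr[c\in R\setminus\check R]\le 6d\eta\qquad\text{for every }c\in C.\tag{1}$$
The rounded boxes lie in a known set $Y$ of size at most $(1+1/\eta)^{2d}$. Let $\check{\mathcal D}$ be their distribution.

*Step 2: estimate the marginals.* For every $S$ with $|S|\le L$ and every choice of $p_e\in P_e$ for $e\in S$, estimate the probability that each $e\in S$ admits $p_e$. This takes $|S|$ queries per voter. Each value of $\check{\mathcal D}^S$ is a signed sum of at most $2^L$ such probabilities. We can therefore estimate all these values within $\xi=\eta/(2|Y|)$.

Choose a distribution $\widehat{\mathcal D}$ on $Y$ whose marginals are within $\xi$ of the estimates. One exists, namely $\check{\mathcal D}$. With $\mathcal U$ uniform on $Y$, put $\mathcal D^+=(\widehat{\mathcal D}+\eta\,\mathcal U)/(1+\eta)$. Since $2\xi=\eta/|Y|$, we have $\check{\mathcal D}/(1+\eta)\preceq_L\mathcal D^+$.

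*Step 3: select.* Output a committee that is $\alpha$-safe for $\mathcal D^+$. Let $N$ be a complaint of level $\ell$ about a candidate $c$. If $R\in N$ and $c\in\check R$, then $\check R\in N$. So safety and (1) give
$$\mathcal D(N)\le(1+\eta)\alpha\ell/k+6d\eta.$$
There are $m^{O(k)}$ pairs of a committee and a complaint. By Fact 3 and a union bound, with probability $1-\delta/2$ each of them contains a fraction of the actual voters within $\eta$ of its probability. As $\alpha\ell/k\ge1/(2k)$, the fraction in $N$ is then at most
$$(1+15dk\eta)\,\alpha\ell/k<\left(1+\tfrac1{4k}\right)\alpha\ell/k.$$

Finally, Step 1 makes $O(\eta^{-1}\log m)$ estimates of accuracy $\eta$. Step 2 makes $(2dk)^{O(d)}$ estimates of accuracy $\xi/2^L$. By Fact 3, the stated number of voters makes all of them accurate with probability $1-\delta/2$. ∎

## 4 Selection Modules

We now construct safe committees. Throughout, $\mathcal D$ is a given finitely supported distribution, and probabilities refer to it.

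### 4.1 Quantile cells

Both modules break a voter's interval into pieces that can be recognised from one endpoint. Put $h=\lceil\log(2dk)\rceil$, and for each issue $i$ let
$$G_i(c)=\tfrac12\big(\Pr[a_i\le c_i]+\Pr[b_i<c_i]\big).$$
For $0\le j\le h$, partition $C$ into $2^j$ possibly empty *cells of depth $j$* according to the value of $\min\{\lfloor2^jG_i(c)\rfloor,2^j-1\}$. The cells are consecutive along issue $i$. Each cell of depth less than $h$ is the union of a left child and a right child.

An endpoint *cuts* a cell if it admits some but not all of its members. It cuts at most one cell of each depth. If $x$ and $y$ are the leftmost and rightmost members of a cell $I$ of depth $j$, then
$$\Pr[a_i\text{ cuts }I]+\Pr[b_i\text{ cuts }I]=2\big(G_i(y)-G_i(x)\big)\le2^{1-j}.\tag{2}$$

On each issue, a box has one *piece* for every *label* in $\Lambda=\{0\}\cup([h]\times\{a,b\})$.

- The piece labelled $0$ is $C$. This label has depth 0.
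- The piece labelled $(j,a)$ is the right child of the cell of depth $j-1$ cut by $a_i$.
- The piece labelled $(j,b)$ is the left child of the cell of depth $j-1$ cut by $b_i$.

The last two labels have depth $j$, and their piece is empty if no such cell is cut. Each label thus *uses* a single endpoint; by convention, label $0$ uses $a_i$. We call a box *bad for $(c,i)$* if $a_i$ or $b_i$ cuts the depth-$h$ cell of $c$ on issue $i$.

**Lemma 9 (Pieces).** Fix an issue $i$.

1. For a label of depth $j$, the piece equals a given nonempty cell with probability at most $2^{2-j}$.
2. If $\mu\preceq_1\mathcal D$, the boxes that are bad for $(c,i)$ have $\mu$-mass at most $1/(dk)$.
3. If $c\in R$ and $R$ is not bad for $(c,i)$, then some piece of $R$ contains $c$ and has all its members' $i$-th coordinates in $[a_i,b_i]$.

*Proof.* Parts 1 and 2 follow from (2), applied at depths $j-1$ and $h$; part 1 is trivial for $j=0$.

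For part 3, the depth-$h$ cell of $c$ lies within $[a_i,b_i]$, since neither endpoint cuts it. Let $I$ be the cell of least depth that contains $c$ and lies within $[a_i,b_i]$. If this depth is 0, use label $0$. Otherwise the sibling of $I$ has a member outside $[a_i,b_i]$. If $I$ is a right child, that member lies to the left of $c$, so $a_i$ cuts the parent and $I$ is a piece. The other case is symmetric. ∎

### 4.2 Fewer queries than issues

Let $1\le L<d$. Fix a label vector $\lambda\in\Lambda^d$, with depths $\sigma=(\sigma_1,\dots,\sigma_d)$. A *$\lambda$-block* is a tuple $Q=(I_1,\dots,I_d)$ of nonempty cells of these depths, one on each issue. Its members are the candidates in $\bigcap_iI_i$. Define
$$w_\lambda(Q)=\min_{U\subseteq[d],\,|U|=L}\ \Pr\big[\text{for all }i\in U,\text{ the piece labelled }\lambda_i\text{ on issue }i\text{ is }I_i\big].$$
Each of these events depends on $L$ endpoints. So if $\mu\preceq_L\mathcal D$, the boxes whose $\lambda$-pieces form $Q$ have $\mu$-mass at most $w_\lambda(Q)$.

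For $\theta>0$, let $\mathcal Q_\lambda(\theta)$ be the set of blocks with $w_\lambda(Q)\ge\theta$, and put $\tau(\theta)=\frac1L\log\frac1\theta$.

**Lemma 10 (Few heavy blocks).** For every issue $i$,
$$|\mathcal Q_\lambda(\theta)|\le4^d\,\theta^{-d/L}\,2^{-|\sigma_i-\tau(\theta)|/d}.$$

In words, heavy blocks are numerous only when all their depths are close to one critical value. This decay keeps logarithmic factors out of Theorem 11.

*Proof.* Put $t=2^{\sigma_i}\theta^{1/L}=2^{\sigma_i-\tau(\theta)}$. Divide $\mathcal Q_\lambda(\theta)$ into at most $2^{\sigma_i}$ slices according to $I_i$.

Project a slice onto $L$ issues other than $i$. Distinct elements of the projection correspond to disjoint events of probability at least $\theta$, so there are at most $1/\theta$ of them. Fact 4 gives
$$|\mathcal Q_\lambda(\theta)|\le2^{\sigma_i}\theta^{-(d-1)/L}=t\,\theta^{-d/L}.\tag{3}$$
This proves the lemma when $t\le1$, so assume $t>1$.

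If $L=1$ and $t>4$, then $\mathcal Q_\lambda(\theta)$ is empty by Lemma 9(1). If $L=1$ and $t\le4$, then (3) suffices, because $t\le16/t\le4^dt^{-1/d}$.

If $L\ge2$, project a slice onto $L-1$ issues other than $i$. Together with issue $i$, the elements again give disjoint events of probability at least $\theta$. By Lemma 9(1), their total probability is at most $2^{2-\sigma_i}$. Fact 4 now gives
$$|\mathcal Q_\lambda(\theta)|\le2^{\sigma_i}\big(2^{2-\sigma_i}/\theta\big)^{\frac{d-1}{L-1}}\le4^d\,\theta^{-d/L}\,t^{-\frac{d-L}{L-1}}.$$
Since $\frac{d-L}{L-1}\ge\frac1d$, the lemma follows. ∎

**Theorem 11 (Allotment).** For $1\le L<d$, every $\mathcal D$ has a committee that is $O(k^{1-L/d})$-safe for EJR+.

*Proof.* Let $\varepsilon>0$ be a parameter, and put $\kappa=1/(4d^2)$. For each $\lambda$, define
$$\rho_\lambda=\max_i|\sigma_i-\tau(\varepsilon)|,\qquad\varepsilon_\lambda=\varepsilon\,2^{-\kappa\rho_\lambda}.$$
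From every $\lambda$-block $Q$, select $\lfloor w_\lambda(Q)/\varepsilon_\lambda\rfloor$ members, or all members if there are fewer. Let $W$ be the union of these selections over all $\lambda$ and $Q$.

*Size.* At most $2^d$ label vectors share a depth vector. Comparison with a product of geometric series therefore gives
$$\sum_\lambda2^{-\kappa\rho_\lambda}=O(1),\tag{4}$$
uniformly in $\varepsilon$ and $h$.

For an integer $j\ge1$, we have $|\tau(j\varepsilon_\lambda)-\tau(\varepsilon)|\le(\kappa\rho_\lambda+\log j)/L$. Apply Lemma 10 to an issue attaining $\rho_\lambda$:
$$|\mathcal Q_\lambda(j\varepsilon_\lambda)|\le4^d\,\varepsilon^{-d/L}\,j^{-(d-1/d)/L}\,2^{\rho_\lambda(\kappa(d+1/d)/L-1/d)}\le4^d\,\varepsilon^{-d/L}\,j^{-1-1/d}\,2^{-\kappa\rho_\lambda}.$$
The second inequality uses $L\le d-1$ and $\kappa(d+1/d)\le1/(2d)$. Hence, by (4),
$$|W|\le\sum_\lambda\sum_{j\ge1}|\mathcal Q_\lambda(j\varepsilon_\lambda)|\le K\varepsilon^{-d/L},$$
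where $K$ depends only on $d$. We set $\varepsilon=(K/k)^{L/d}$, so that $|W|\le k$.

*Safety.* Let $\mu\preceq_L\mathcal D$, $c\notin W$ and $\ell\in[k]$. Let $Q_\lambda$ be the $\lambda$-block containing $c$. The boxes that are bad for some $(c,i)$ have $\mu$-mass at most $1/k$. For every other $R\in N_{c,\ell}$, Lemma 9(3) gives a $\lambda$ such that the $\lambda$-pieces of $R$ form $Q_\lambda$, and all members of $Q_\lambda$ lie in $R$.

For such a $\lambda$, the block $Q_\lambda$ contains fewer than $\ell$ winners. It also contains the unelected candidate $c$, so it received its full allotment. Thus $w_\lambda(Q_\lambda)<\ell\varepsilon_\lambda$. Summing over these $\lambda$ and using (4),
$$\mu(N_{c,\ell})\le\frac1k+\ell\sum_\lambda\varepsilon_\lambda=O(\ell k^{-L/d}).\qquad∎$$

### 4.3 At least one query per issue

When $L\ge d$, we scan the candidates along issue $d$. If a voter approves the current candidate, her upper endpoint $b_d$ admits every earlier candidate. That endpoint therefore never has to be queried. Let $H_j$ denote the $j$-th harmonic number.

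**Theorem 12 (Sweep).** Let $d\le L\le2d-1$, and put $r=2d-1-L$ and $B=(2h+1)^r$. Every $\mathcal D$ has

1. a committee that is $\big(\frac{kB}{k+1/2}+\frac rd\big)$-safe for PJR+, and
2. a committee that is $(BH_{k+1}+1)$-safe for EJR+.

*Proof.* For $\lambda\in\Lambda^r$, let $S_\lambda$ consist of the endpoint used by $\lambda_i$ for each $i\le r$, both endpoints for each $r<i<d$, and $a_d$. Then $|S_\lambda|=r+2(d-1-r)+1=L$.

For each $y$ in the support of $\mathcal D^{S_\lambda}$, create a *proxy voter* $(\lambda,y)$ of weight $\mathcal D^{S_\lambda}(y)$. The proxies have total weight $B$. Reading endpoints from $y$, the proxy approves $c$ if

- $c$ is in the piece labelled $\lambda_i$ on each issue $i\le r$,
- $a_i\le c_i\le b_i$ for each $r<i<d$, and
- $a_d\le c_d$.

Both rules below scan the candidates in nondecreasing order of their $d$-th coordinate.

Let $\mu\preceq_L\mathcal D$, and let $N$ be a complaint about $c$. Discard the boxes that are bad for $(c,i)$ for some $i\le r$. For each remaining $R\in N$ in the support of $\mu$, choose $\lambda$ by Lemma 9(3), and assign $R$ to the proxy $(\lambda,R|_{S_\lambda})$. Each proxy receives $\mu$-mass at most its weight. So the set $\Pi$ of proxies that receive a box satisfies
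$$\mu(N)\le\operatorname{weight}(\Pi)+\frac r{dk}.\tag{5}$$
The proxy of $R$ approves $c$. Moreover, *every earlier candidate $w$ that it approves lies in $R$*. On the first $r$ issues this follows from the choice of $\lambda$. On issues $r<i<d$ it holds by definition. On issue $d$ we have $a_d\le w_d\le c_d\le b_d$.

*Part 1.* We use greedy budgeting [6]. Give each proxy a budget equal to its weight, and set the price $p=B/(k+\frac12)$. Elect the current candidate if the proxies approving it have at least $p$ left in total, and charge them $p$. At most $k$ candidates are elected.

Let $N=M_{c,T}$. When $c$ was rejected, the proxies in $\Pi$ had less than $p$ left, and had paid only for members of $T$. Thus $\operatorname{weight}(\Pi)<(|T|+1)p$, and (5) gives the claim.

*Part 2.* We use the online greedy cohesive rule [6], with $p=BH_{k+1}/k$. Elect the current candidate if, for some $\ell\in[k]$, proxies of total weight at least $\ell p$ approve it and each approve fewer than $\ell$ winners so far.

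Let $u$ denote the number of winners a proxy approves. Each election increases the weighted sum of $H_u$ over the proxies by at least $p$. After $k+1$ elections this sum would exceed $BH_{k+1}$, which is impossible. So $|W|\le k$.

Let $N=N_{c,\ell}$. When $c$ was rejected, every proxy in $\Pi$ approved fewer than $\ell$ winners. Thus $\operatorname{weight}(\Pi)<\ell p$, and (5) completes the proof. ∎

## 5 Lower Bounds by Hiding Groups

Our lower bounds start from a family of possible cohesive groups. We build one population for each group, such that the populations look the same to every $L$-query protocol. We describe the instances in $\mathbb R^d$; they are then rescaled into $[0,1]^d$.

**Lemma 13 (Hiding).** Let $(\mu_z)$ be a finite family of nonzero, finitely supported, nonnegative measures on nonempty boxes in $[0,1]^d$. Define the *envelope* $\nu_S=\max_z\mu_z^S$, with the maximum taken pointwise. Suppose $\|\nu_S\|\le Z$ whenever $|S|\le L$. Then there are distributions $\mathcal D_z\ge\mu_z/(9^dZ)$ on such boxes that have the same marginal on every $S$ with $|S|\le L$.

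*Proof.* View a measure on the endpoints in $S$ as a measure on boxes, by setting the missing lower endpoints to 0 and the missing upper endpoints to 1. Then $(\mu^S)^{S'}=\mu^{S\cap S'}$. For $T\subseteq E$, put
$$\Delta_T(\mu)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\mu^S.$$
Möbius inversion gives $\mu=\sum_{T\subseteq E}\Delta_T(\mu)$.

If $|T|>L\ge|S'|$, choose $e\in T\setminus S'$. The terms for $S$ and $S\cup\{e\}$ cancel in the $S'$-marginal, so $\Delta_T(\mu)^{S'}=0$. Now define
$$\nu=\sum_{|T|\le L}\ \sum_{S\subseteq T}\nu_S,\qquad\widetilde{\mathcal D}_z=\nu+\mu_z-\sum_{|T|\le L}\Delta_T(\mu_z).$$
Since $\nu_S\ge\mu_z^S$, we have $\widetilde{\mathcal D}_z\ge\mu_z$. Also, $\widetilde{\mathcal D}_z-\nu=\sum_{|T|>L}\Delta_T(\mu_z)$ has zero marginal on every set of at most $L$ endpoints. In particular, $\|\widetilde{\mathcal D}_z\|=\|\nu\|\le3^{2d}Z$. Take $\mathcal D_z=\widetilde{\mathcal D}_z/\|\nu\|$. ∎

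**Corollary 14.** In the setting of Lemma 13, suppose there is a distribution over the indices $z$ with the following property. For every committee, with probability at least $\frac12$ over $z$, some $\mathsf X$ complaint $N$ of level $\ell$ has
$$\mu_z(N)>9^dZ\cdot\alpha\ell/k.$$
Then every $L$-query protocol fails $\alpha$-$\mathsf X$ with probability at least $\frac12-o(1)$ under some $\mathcal D_z$. In particular, $\alpha$-$\mathsf X$ is not attainable with $L$ queries.

*Proof.* Fix the protocol's random choices. A possible transcript occurs exactly when every voter's box agrees with her recorded answers. Its probability is a product over voters, and each factor depends on at most $L$ endpoints. Hence the output has the same distribution under every $\mathcal D_z$.

By averaging, there is a $z$ such that, with probability at least $\frac12$, the output has a complaint with $\mathcal D_z(N)>\alpha\ell/k$. There are only finitely many indices, committees and complaints. By the law of large numbers, with probability $1-o(1)$ every such complaint contains more than $\alpha\ell n/k$ voters. ∎

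**Theorem 15.** For $1\le L<d$, we have $\alpha_{\mathrm{JR}}(L)=\Omega(k^{1-L/d})$.

*Proof.* Let $C=[t]^d$ with $t=\lceil(2k)^{1/d}\rceil$. For $c\in C$, let $\mu_c$ be a unit mass on the box $\{c\}$. Any $L$ endpoints involve at most $L$ issues, so we may take $Z=t^L$. Every committee omits at least half of the candidates, and each omitted $c$ has $\mu_c(N_{c,1})=1$. Corollary 14 applies to every $\alpha<k/(9^dt^L)$. ∎

Once $L\ge d$, a protocol can locate point-like voters. We therefore use groups that mix many box shapes of equal volume. One endpoint per issue locates a box but does not reveal its shape, and each further endpoint reveals one side length.

**Theorem 16.** For $d\le L\le2d-2$, we have $\alpha_{\mathrm{JR}}(L)=\Omega((\log k)^{2d-1-L})$.

*Proof.* Let
$$s=\left\lfloor\frac{\log k}{2d}\right\rfloor,\qquad t=\left\lceil(4^{d+1}2^sk)^{1/d}\right\rceil,\qquad C=[t]^d.$$
Then $t\ge4^s$ and $t^d2^{-s}=O(k)$. A *shape* is a vector $\sigma\in\mathbb Z_{\ge0}^d$ with sum $s$. The set $\mathcal S$ of shapes has size $\Theta((s+1)^{d-1})$.

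For $c\in C$ and $\sigma\in\mathcal S$, let $\mu_{c,\sigma}$ be the distribution of $\prod_i[c_i-x_i,\,c_i+y_i]$. Here all $x_i$ and $y_i$ are independent uniform integers in $[2^{\sigma_i},2^{\sigma_i+1})$. Put $\mu_c=\sum_{\sigma\in\mathcal S}\mu_{c,\sigma}$. All endpoints lie in a fixed range of at most $5t$ integers.

*Many groups are unrepresented.* Fix a committee. Call $(c,\sigma)$ *spoiled* if some box in the support of $\mu_{c,\sigma}$ contains a winner. For fixed $\sigma$, one winner spoils at most $\prod_i2^{\sigma_i+2}=4^d2^s$ candidates. So at most a quarter of all pairs are spoiled. By Markov's inequality, at least half of the candidates have at most half of their shapes spoiled. Each such $c$ is unelected and satisfies $\mu_c(N_{c,1})\ge|\mathcal S|/2$.

*The envelopes are small.* Fix $S$ with $|S|\le L$. Let $U$ be the set of issues with an endpoint in $S$, and $U_2$ the set of issues with both. On its support, $\mu_{c,\sigma}^S$ takes the constant value
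$$p_\sigma=\prod_{i\in U}2^{-\sigma_i}\prod_{i\in U_2}2^{-\sigma_i}.$$
Let $\psi_\sigma$ put mass $p_\sigma$ on every integer vector in range that has $0\le b_i-a_i<2^{\sigma_i+2}$ for all $i\in U_2$. Then $\mu_{c,\sigma}^S\le\psi_\sigma$ for every $c$, and
$$\|\psi_\sigma\|\le20^d\prod_{i\in U}t\,2^{-\sigma_i}.$$
Each factor $t2^{-\sigma_i}$ is at least $2^s$, and the product over all $d$ issues is $t^d2^{-s}=O(k)$.

If $U\ne[d]$, it follows that $\|\psi_\sigma\|=O(k2^{-s})$. Hence $\|\nu_S\|\le\sum_\sigma\|\psi_\sigma\|=O(k|\mathcal S|2^{-s})=O(k)$.

If $U=[d]$, the distances from $c$ to the endpoints in $S$ determine $\sigma$. For fixed $c$, the measures $\mu_{c,\sigma}^S$ thus have disjoint supports, and so $\nu_S\le\max_\sigma\psi_\sigma$. In this case $\psi_\sigma$ depends only on $(\sigma_i)_{i\in U_2}$, because $\prod_{i\in[d]}2^{-\sigma_i}=2^{-s}$. Since $|U_2|\le L-d$, there are at most $(s+1)^{L-d}$ distinct measures $\psi_\sigma$, each of mass $O(k)$.

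We may therefore take $Z=O(k(s+1)^{L-d})$. Corollary 14 applies to every $\alpha<k|\mathcal S|/(2\cdot9^dZ)$, and this quantity is $\Omega((s+1)^{2d-1-L})$. ∎

## 6 EJR+ Needs the Last Query

Throughout this section, $d\ge2$ and $L=2d-1$. PJR+ is attainable here, so a lower bound must use the stronger demands that EJR+ makes for large groups.

We first construct a gadget of groups at different scales, whose envelopes are much lighter than their total mass. In a single gadget, winners chosen for small boxes also serve the large ones. We then overlay many copies so that groups of large boxes merge. The merged groups deserve more winners than they inherit from the small boxes.

### 6.1 The gadget

Fix an integer $J\ge2$, and let $\Gamma=[2^J-1]^d$. Let $v(x)$ be the exponent of the largest power of 2 dividing $x$. The *height* of $g\in\Gamma$ is $\operatorname{ht}(g)=\sum_iv(g_i)$. Define the *gadget boxes*
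$$\mathcal B_g=\Big\{\prod_i[g_i-x_i,\,g_i+x_i]\ :\ x_i\in\mathbb Z,\ 0\le x_i<2^{v(g_i)}\Big\}.$$
For each $0\le j<J$, there are $2^{J-1-j}$ integers in $[2^J-1]$ with $v(x)=j$. The total number of gadget boxes is therefore $\beta=(J2^{J-1})^d$.

**Lemma 17 (Gadget).**

1. If $g'\in\Gamma\setminus\{g\}$ lies in a box of $\mathcal B_g$, then $\operatorname{ht}(g')<\operatorname{ht}(g)$.
2. Delete any one of the $2d$ endpoints from all gadget boxes. The boxes within each $\mathcal B_g$ remain distinct, and altogether at most $2\beta/J$ distinct vectors remain.

*Proof.* If $0<|g_i'-g_i|<2^{v(g_i)}$, then $v(g'_i)<v(g_i)$. This gives part 1.

For part 2, the centre $g_i$ and one endpoint determine $x_i$. The remaining endpoint on the affected issue has fewer than $2^J$ values, and every other issue has $J2^{J-1}$ intervals. So there are at most $2^J(J2^{J-1})^{d-1}=2\beta/J$ vectors. ∎

### 6.2 Overlaying copies

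**Lemma 18 (Copies).** There are a finite set $\Omega\subset\mathbb Z^d$ of *sites*, a nonempty set $\Phi$ of injections $\Gamma\to\Omega$ called *copies*, and an integer box $R^\varphi$ for every copy $\varphi$ and gadget box $R$, with the following properties.

1. $R^\varphi\cap\Omega=\varphi(R\cap\Gamma)$. For fixed $\varphi$, each endpoint of $R^\varphi$ is an injective function of the corresponding endpoint of $R$.
2. Every site $z$ lies in $\deg(z)\ge1$ copies, and is the image of the same element of $\Gamma$ in all of them. We call this element its *role*.
3. If $\operatorname{ht}(g)>\operatorname{ht}(g')$, then $\deg(\varphi(g))\ge|\Gamma|\deg(\varphi(g'))$ for every copy $\varphi$.
4. $\log\log\log(|\Phi|\beta)=O(J)$.

*Proof.* Write $\gamma=|\Gamma|$, $q_g=\gamma^{3(dJ-\operatorname{ht}(g))}$ and $q=\sum_gq_g$. Partition $\mathbb Z_q$ into classes $A_g$ of size $q_g$. Let $F$ be the set of maps $f:\Gamma\to\mathbb Z_q$ with $f(g)\in A_g$ for all $g$, and fix an order on $F$.

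*Sites and copies.* A site is a pair $(x,\omega)\in\mathbb Z_q\times\Gamma^F$. We view $\omega$ as a word with one letter $\omega_f\in\Gamma$ at each position $f\in F$. The *checksum* of the site is
$$x+\sum_{f\in F}f(\omega_f)\in\mathbb Z_q.$$
Its role is the $g$ whose class $A_g$ contains the checksum. There are $q_g\gamma^{|F|}$ sites of role $g$.

A copy is specified by a *free position* $f$ and letters $\omega_{f'}$ at all positions $f'\ne f$. It maps $g$ to the site with these letters, with $\omega_f=g$, and with $x=-\sum_{f'\ne f}f'(\omega_{f'})$. That site has checksum $f(g)$, so its role is $g$. There are $|F|\gamma^{|F|-1}$ copies.

*Degrees.* A site of role $g$ lies in at most one copy with free position $f$, and only if $f(g)$ equals its checksum. Its degree is therefore at most $|F|/q_g$.

While some site of role $g$ has positive degree below $|F|/(\gamma^2q_g)$, delete all copies through it. Each site triggers this at most once. So the number of deleted copies is less than
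$$\sum_gq_g\gamma^{|F|}\cdot\frac{|F|}{\gamma^2q_g}=|F|\gamma^{|F|-1}.$$
Let $\Phi$ be the nonempty set of surviving copies. Every site of role $g$ in a surviving copy has degree between $|F|/(\gamma^2q_g)$ and $|F|/q_g$. If $\operatorname{ht}(g)>\operatorname{ht}(g')$, then $q_{g'}\ge\gamma^3q_g$, and property 3 follows.

*Positions.* For each issue $i$, choose a total order on $\Gamma$ that sorts by the $i$-th coordinate. Order all sites lexicographically, reading $x$ first and then the letters of $\omega$ under this order. On issue 2, read the letters from last to first. On every other issue, read them from first to last. The $i$-th coordinate of a site is its rank in the resulting order.

Let $\varphi$ have free position $f$, and let $R=\prod_i[a_i,b_i]$ be a gadget box. On issue $i$, consider the sites that agree with $\varphi$ on everything read before position $f$, and whose letter at $f$ has $i$-th coordinate in $[a_i,b_i]$. Their ranks form an interval. Its left end is an injective function of $a_i$, and its right end is an injective function of $b_i$. Let $R^\varphi$ be the product of these intervals.

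A site in $R^\varphi$ agrees with $\varphi$ on $x$ and before $f$, by issue 1. It agrees with $\varphi$ after $f$, by issue 2. Hence it equals $\varphi(g)$ for some $g$, and the interval conditions say exactly that $g\in R$. Conversely, every $\varphi(g)$ with $g\in R$ lies in $R^\varphi$. This proves property 1.

Let $\Omega$ consist of the sites of positive degree. This preserves property 1 and gives property 2. Finally, $\gamma\le2^{dJ}$, $|F|\le\gamma^{3dJ\gamma}$ and $|\Phi|\le|F|\gamma^{|F|}$, which gives property 4. ∎

### 6.3 The lower bound

**Theorem 19.** For $d\ge2$, we have $\alpha_{\mathrm{EJR+}}(2d-1)=\Omega(\log\log\log k)$.

*Proof.* Take $J\ge64\cdot9^d$, and put $\alpha=J/(64\cdot9^d)$. We show that $\alpha$-EJR+ is unattainable whenever $k\ge|\Phi|\beta$. By Lemma 18(4), this proves the theorem.

Place $k+1$ distinct candidates within distance $1/4$ of each site, and move every face of every $R^\varphi$ outwards by $1/3$. A box now contains exactly the candidates of the sites it contained before. For a site $z$ of role $g$, let $\mu_z$ be the sum of unit masses on the boxes $R^\varphi$ with $\varphi(g)=z$ and $R\in\mathcal B_g$. Then $\sum_z\|\mu_z\|=|\Phi|\beta$.

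*Envelopes.* Let $|S|=2d-1$. By Lemmas 17(2) and 18(1), one copy contributes at most 1 to any $\mu_z^S$ at any point. Across all $z$, that copy contributes at no more than $2\beta/J$ points. Hence
$$\|\nu_S\|\le Z:=2|\Phi|\beta/J.$$
For smaller $S$, the envelope is dominated by a marginal of one of these envelopes, so the same bound holds. In particular, $\|\mu_z\|\le Z$.

*Demand.* Define
$$\ell_z=\left\lfloor\frac{k\|\mu_z\|}{3\alpha\,9^dZ}\right\rfloor=\left\lfloor\frac{32\,k\,\|\mu_z\|}{3\,|\Phi|\beta}\right\rfloor.$$
The quantity being rounded lies between $32/3$ and $k$, and its sum over $z$ is $32k/3$. Thus $\ell_z\in[k]$ and $\sum_z\ell_z\ge8k$.

*Supply.* Fix a committee $W$, and let $u_z$ be the average of $|R\cap W|$ under $\mu_z/\|\mu_z\|$. We claim that $\sum_zu_z\le2k$.

Consider a winner at a site $z'$ of role $g'$. It contributes 1 to $u_{z'}$. If it lies in a box of $\mu_z$ with $z\ne z'$, that box comes from a copy through both sites, by Lemma 18(1). Moreover, the role of $z$ has greater height than $g'$, by Lemma 17(1). Each copy through $z$ supplies a $1/\deg(z)$ fraction of $\mu_z$. So the winner's total contribution to the other sites is at most
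$$\sum_{\varphi:\,\varphi(g')=z'}\ \ \sum_{g:\,\operatorname{ht}(g)>\operatorname{ht}(g')}\frac1{\deg(\varphi(g))}\ \le\ \deg(z')\cdot|\Gamma|\cdot\frac1{|\Gamma|\deg(z')}=1,$$
by Lemma 18(3). This proves the claim.

*A violation.* Draw $z$ with probability proportional to $\ell_z$. The sites with $u_z\ge\ell_z/2$ have total demand at most $4k$. So $u_z<\ell_z/2$ with probability at least $\frac12$. For such a site, Markov's inequality shows that more than half of $\mu_z$ lies on boxes with fewer than $\ell_z$ winners. Some candidate $c$ at $z$ is unelected, and every box of $\mu_z$ contains $c$. Therefore
$$\mu_z(N_{c,\ell_z})>\|\mu_z\|/2>9^dZ\cdot\alpha\ell_z/k,$$
and Corollary 14 applies. ∎

The violating voters approve $k+1$ common candidates, so the same lower bound holds for EJR.

## 7 Putting It Together

**Theorem 20.** Fix $d\ge2$, and let $k\to\infty$.

1. For $1\le L<d$, the factors $\alpha_{\mathrm{JR}}(L)$, $\alpha_{\mathrm{PJR+}}(L)$ and $\alpha_{\mathrm{EJR+}}(L)$ are all $\Theta(k^{1-L/d})$.
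2. For $d\le L\le2d-2$, both $\alpha_{\mathrm{JR}}(L)$ and $\alpha_{\mathrm{PJR+}}(L)$ are $\Theta((\log k)^{2d-1-L})$. The factor $\alpha_{\mathrm{EJR+}}(L)$ is $\Omega((\log k)^{2d-1-L})$ and $O((\log k)^{2d-L})$.
3. With $2d-1$ queries, exact PJR+ is attainable for every $k$. The factor $\alpha_{\mathrm{EJR+}}(2d-1)$ is $\Omega(\log\log\log k)$ and $O(\log k)$.
4. With $2d$ queries, exact EJR+ is attainable for every $k$.

For $0<\delta\le\frac12$, all upper bounds hold with probability $1-\delta$ once $n\ge(2dk)^{O(d)}\log m\cdot\log(\delta^{-1}\log m)$.

*Proof.* The lower bounds are Theorems 15, 16 and 19, together with the implications between the axioms. The approximate upper bounds follow by applying Theorem 8 to Theorems 11 and 12, since $h=O(\log k)$.

For $L=2d-1$, Theorem 12 has $r=0$ and $B=1$, and gives a committee that is $\frac k{k+1/2}$-safe for PJR+. For $L=2d$, the relation $\mu\preceq_L\mathcal D$ means $\mu\le\mathcal D$, so Fact 5 gives a committee that is $\frac k{k+1}$-safe for EJR+. Both factors are at least $\frac12$, and remain below 1 after multiplication by $1+\frac1{4k}$. Theorem 8 therefore gives the exact axioms. ∎

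**Corollary 21.** For every $d\ge2$ and all sufficiently large $k$, the least number of Planar queries per voter with which JR or PJR+ is attainable is $2d-1$. For EJR+ it is $2d$.

**Remark 22.** The marginals on single endpoints are the per-issue CDFs that [16] estimates. For $d=1$, their quantile rule turns these into exact EJR+. The case $L=1$ of Theorems 11 and 15 shows that for $d\ge2$, the best guarantee obtainable from these CDFs is a factor $\Theta(k^{1-1/d})$, even if they are known exactly.

## 8 Conclusion

For box preferences in a fixed dimension, a large electorate allows proportional representation with high probability from a constant number of queries per voter. We have determined that number for JR, PJR+ and EJR+ when $d\ge2$ and $k$ is large. We have also found the order of the best approximation to JR and PJR+ for every smaller positive number of queries.

Some questions remain. For $d\le L\le2d-1$, our bounds on EJR+ differ by up to a factor of $\log k$, and we do not know the true growth rate. Our constants and electorate sizes grow quickly with $d$, and the lower bounds say little when $d$ is large compared with $k$. Finally, our protocols may fail with small probability, so these results do not determine the cost of certifying a committee, as the framework of [16] does.
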